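# Two-Step Attraction and the Capacity of Recursive Neural Nets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weights of a recursive (Hopfield) net can be chosen in polynomial time so as to maximize the radius of direct (one-step) attraction, and this radius has been proposed as a proxy for the multi-step radius [2]. We ask how much storage is lost by insisting on a single step. Our nets have $n$ neurons with thresholds and are updated synchronously. The designer chooses the patterns. Errors are worst-case and may strike any neuron. A routine argument shows that a direct radius of $\delta n$ bounds the number of patterns in terms of $\delta$ alone. We prove the following for fixed $\epsilon>0$ and large $n$.

- There are nets with at least $2^{n^{1/(4\log\log n)}}$ patterns and two-step radius $(1/6-\epsilon)n$. With three steps the radius can be $(1/4-\epsilon)n$, and the constant $1/4$ is optimal.
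- There are nets with at least $2^{n^{1/2-\epsilon}}$ patterns and two-step radius $n/(\log n)^{O(1/\epsilon)}$. One step allows only quasi-polynomially many patterns at this radius.
- The nets above are asymmetric and have large weights. Symmetric nets with a non-negative diagonal and polynomially bounded integer weights can hold $\Omega(n^b)$ patterns with two-step radius $\lfloor n/(600b)\rfloor$, for every fixed positive integer $b$.

Thus two is exactly the number of steps at which a linear radius becomes compatible with an unbounded number of patterns. We do not determine the exact growth of the two-step capacity.

## 1 Introduction.

A recursive neural net with weight matrix $W$ and threshold vector $\theta$ iterates the map $F(x)=\mathrm{sgn}(Wx-\theta)$ on the bipolar vectors $\{+1,-1\}^n$, with $\mathrm{sgn}(0)=+1$. A fixed point $y$ has *$t$-step radius* at least $k$ if $F^t(x)=y$ whenever the Hamming distance $\mathrm{dist}(x,y)$ is at most $k$. The one-step radius is also called the direct radius.

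Floréen and Orponen [4] showed that the direct radius is easy to compute and that the two-step radius is $\mathcal{NP}$-hard. Chandru, Dattasharma, Keerthi, Sancheti and Vinay [2] showed that the direct radius about given patterns can even be maximized in polynomial time. In all their test problems the optimal direct radius was also the optimal multi-step radius, so further steps would have gained nothing. This suggests the following question.

**(Two-Step Capacity)** *Let $p_t(n,k)$ be the largest number of fixed points of $t$-step radius at least $k$ in a net on $n$ neurons. When $k$ is a constant fraction of $n$, is $p_2(n,k)$ much larger than $p_1(n,k)$?*

We shall see that it is. Table 1 summarizes the bounds. Logarithms written $\log$ are to base 2.

| Radius $k$ | $\log p_1(n,k)$ is at most | $\log p_2(n,k)$ is at least |
|---|---|---|
| $(1/6-\epsilon)n$ | $O(1)$ | $n^{1/(4\log\log n)}$ |
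| $n/(128(\log n)^{2/\epsilon})$ | $(\log n)^{O(1/\epsilon)}$ | $n^{1/2-\epsilon}$ |
| $\lfloor n/(600b)\rfloor$ | $O(1)$ | $b\log(n/(6b))$, with symmetric $W$ |

Table 1: One step against two, for fixed small $\epsilon$, fixed $b$ and large $n$

The closest earlier results give up fast recall, a linear radius, or worst-case errors. McEliece, Posner, Rodemich and Venkatesh [12] correct linearly many *random* errors in one step. Komlós and Paturi [11] correct $0.024n$ worst-case errors for up to $n/(4\ln n)$ random patterns, in $O(\log\log n)$ steps. Hillar and Tran [9] store $2^{\Theta(\sqrt n)}$ patterns with direct radius $\Theta(\sqrt n)$. Chaudhuri and Fiete [3] store exponentially many patterns with basins of linear radius. Their nets have bounded degree, however, and such a net corrects only boundedly many worst-case errors in a bounded number of steps. We know of no earlier net that recalls an unbounded number of patterns from linearly many errors, placed on arbitrary neurons, in any constant number of steps.

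Shallow *feedforward* decoders are well known. Examples are memories with one hidden unit per pattern [1] and the constant-depth decoders of [6]. The difficulty is to close the loop. In a recursive net the hidden units are part of the state, and an adversary can overwrite any small set of them. Suppose the visible units start at one pattern and the hidden units at the values belonging to another. If each layer simply drives the other, the two layers exchange patterns forever. Our main tool, given in Section 3, removes this obstacle without spending an extra step. Sections 4 and 5 apply it to polynomial codes. Section 6 uses a different device for symmetric nets.

## 2 One step holds a bounded number of patterns.

The following bound serves only as a baseline. It is a standard sampling argument, of the kind used for margin classifiers [13] and locally decodable codes [10].

LEMMA 2.1. *For integers $1\le k\le n$,*
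$$\log p_1(n,k)\le 2(n/k)^2\ln(2n/k)+2 .$$

*Proof.* Consider $p$ patterns of direct radius at least $k$, and a neuron $i$ with weight vector $w$. Let $H$ index $k$ weights of largest magnitude, and put $\omega=\min_{j\in H}|w_j|$. Obtain $w'$ from $w$ by setting the entries in $H$ to zero, so that $|w'_j|\le\omega$ for all $j$. The neuron responds correctly however a pattern $y$ is altered on $H$. Hence $w'\cdot y-\theta_i\ge k\omega$ if $y_i=1$, and $w'\cdot y-\theta_i<-k\omega$ if $y_i=-1$.

Draw $T=\lceil 2(n/k)^2\ln(2n/k)\rceil$ independent uniform indices $j_1,\dots,j_T$, the same for all neurons, and set
$$\hat y_i=\mathrm{sgn}\Big(\frac nT\sum_{t=1}^T w'_{j_t}y_{j_t}-\theta_i\Big).$$
If $w'=0$ then $\hat y_i=y_i$. Otherwise Hoeffding's inequality gives
$$\Pr[\hat y_i\ne y_i]\le \exp(-Tk^2/(2n^2))\le k/(2n).$$
By Markov's inequality, some choice of indices has $\mathrm{dist}(\hat y,y)\le k$ for at least $p/2$ patterns. Each of these equals $F(\hat y)$, and $\hat y$ is determined by $T$ bits of $y$. So $p/2\le 2^T$. ∎

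## 3 Folding a decoder into a recursive net.

Take $N$ *visible* neurons, partitioned into *cells* of even size indexed by a set $I$. For $\xi\in\mathbb R^I$, let $y(\xi)\in\mathbb R^N$ give every neuron of cell $i$ the value $\xi_i$. For $x\in\mathbb R^N$, let $\bar x\in\mathbb R^I$ be the vector of cell averages.

Fix a set of *words* $\mathcal C\subset\{\pm1\}^I$ and a radius $k<N/2$. A bipolar vector $x$ is *near* the word $c$ if $\mathrm{dist}(x,y(c))\le k$. A real vector $v$ *has sign* $c$ if $c_iv_i>0$ for all $i$.

A *decoder* with $s$ hidden neurons consists of a linear map $A:\mathbb R^I\to\mathbb R^s$, a vector $\tau\in\mathbb R^s$, and affine maps $G_1:\mathbb R^s\to\mathbb R^I$ and $G_2:\mathbb R^s\to\mathbb R^s$. We call the entries of $A\bar x-\tau$ the *scores* of $x$. A vector $h\in\{\pm1\}^s$ is a *reading* of $x$ if $h_j(A\bar x-\tau)_j\ge0$ for all $j$. We require:

**(D)** For each $c\in\mathcal C$, the vector $Ac-\tau$ has a sign $h(c)\in\{\pm1\}^s$. If $x$ is near $c$ and $h$ is a reading of $x$, then $G_1(h)$ has sign $c$ and $G_2(h)$ has sign $h(c)$.

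A *test* consists of a linear subspace $U\subset\mathbb R^I$ containing $\mathcal C$ and a linear map $P:\mathbb R^I\to\mathbb R^I$. We require:

**(T)** If $\xi\in U$ is bipolar and $y(\xi)$ is near $c\in\mathcal C$, then $P\xi$ has sign $c$.

The idea is to make a corrupted visible layer erase itself during the same step in which the hidden layer reads it.

LEMMA 3.1. *Given a decoder and a test, there is a net on $N+s$ neurons in which every $(y(c),h(c))$, $c\in\mathcal C$, is a fixed point of three-step radius at least $k$. If $\tau=0$, the two-step radius is at least $k$.*

*Proof.* Let $z\in\{\pm1\}^N$ be $+1$ on exactly half of each cell, so that $\bar z=0$. Put
$$E=\{y(\xi)+\alpha z:\ \xi\in U,\ \alpha\in\mathbb R\}.$$
If $y(\xi)+\alpha z$ is bipolar, then $\xi_i+\alpha$ and $\xi_i-\alpha$ lie in $\{\pm1\}$ for every $i$. So the bipolar vectors in $E$ are $\pm z$ and the vectors $y(\xi)$ with $\xi\in U$ bipolar.

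Choose $\ell\in E^\perp$ such that $\ell\cdot x\ne0$ for every bipolar $x\notin E$. This is possible because finitely many proper subspaces do not cover $E^\perp$. Define the net by
$$
\begin{aligned}
x^{new}&=\mathrm{sgn}\big(K^2(\ell\cdot x)\,z+K\,y(P\bar x)+y(G_1(h))\big),\\
h^{new}&=\mathrm{sgn}\big(K(A\bar x-\tau)+G_2(h)\big).
\end{aligned}\tag{3.1}
$$
Both arguments are affine in $(x,h)$. Take $K$ so large that, in each of the finitely many states, every neuron follows the first nonzero term of its argument.

Suppose that $x=y(c)$ and $h$ is arbitrary. Then $\ell\cdot x=0$, and $Pc$ has sign $c$ by (T). So the next state is $(y(c),h(c))$. In particular, this state is a fixed point.

Now let $x^0$ be near $c$, let $h^0$ be arbitrary, and let $(x^t,h^t)$ be the trajectory. By (3.1), $h^1$ is a reading of $x^0$.

If $\ell\cdot x^0=0$, then $x^0\in E$. We cannot have $x^0=\pm z$, because $\mathrm{dist}(\pm z,y(c))=N/2>k$. Hence $x^0=y(\xi)$ with $\xi\in U$ bipolar, and (T) gives $x^1=y(c)$. The fixed point is therefore reached by time 2.

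If $\ell\cdot x^0\neq0$, then $x^1=\pm z$. Both $\ell\cdot x^1$ and $\bar x^1$ vanish, so (D) gives $x^2=\mathrm{sgn}\,y(G_1(h^1))=y(c)$. The fixed point is therefore reached by time 3. If $\tau=0$, then also $h^2=\mathrm{sgn}\,G_2(h^1)=h(c)$, and it is reached at time 2. ∎

Notes:

(i) The hidden neurons may start in any state at all.

(ii) Suppose $E$ is given by integer equations $\ell_i\cdot x=0$. We may then take $\ell=\sum_i B^i\ell_i$ for an integer $B>2\max_i\|\ell_i\|_1$. This is the usual way of merging exact threshold gates [8]. In our applications the weights thus have polynomially many bits, but they are not polynomially bounded.

(iii) Any net can be padded with isolated constant neurons without reducing its radii.

## 4 Two steps hold superpolynomially many patterns.

We use Reed–Muller codes concatenated with Hadamard codes, as in [14], and the correction along parabolas of Gemmell and Sudan [5]. To obtain two-step recall from Lemma 3.1, we must fit the decoding into two layers, remove the thresholds of the first layer, and supply a test.

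Fix $0<\epsilon<1/12$. Let $q$ be a power of 2 and $d\ge1$ an integer such that
$$\beta:=\frac{2d}{q-1}\le\epsilon^2,\qquad q-1\ge 4\epsilon^{-4}.\tag{4.1}$$
Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{\pm1\}$ be a nontrivial additive character. A *curve* is a map $\gamma(t)=u_0+tu_1+t^2u_2$ with $u_0,u_1,u_2\in\mathbb F^d$. Let $\Psi$ be the set of univariate polynomials over $\mathbb F$ of degree at most $2d$.

**4.1 The words** There is one word for each polynomial $f$ in $d$ variables of total degree at most $d$. Let $R$ be even and put $S=Rq^{d+1}$. The cells, and their values in the word of $f$, are as follows.

- For $u\in\mathbb F^d$ and $\lambda\in\mathbb F$, a *symbol* cell $(u,\lambda)$ of size $R$ has value $\chi(\lambda f(u))$.
- For each curve $\gamma$ and each $\psi\in\Psi$, a *certificate* cell $(\gamma,\psi)$ of size 2 has value $+1$ exactly when $\psi=f\circ\gamma$.
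- A *pilot* cell, indexed by $0$, has value $+1$. Its size is $S/2$ in the two-step net and 2 in the three-step net.

There are $S$ symbol neurons, and we take $k=(1/4-\epsilon)S$.

**4.2 The first layer** Consider vectors indexed by the pairs $(t,\lambda)\in\mathbb F^2$ with $t\neq0$. Let $\langle\cdot,\cdot\rangle$ be the *average* of the coordinatewise products. Define
$$v_\psi=\big(\chi(\lambda\psi(t))\big)_{t,\lambda},\qquad \bar x_\gamma=\big(\bar x_{\gamma(t),\lambda}\big)_{t,\lambda}.$$
By orthogonality of characters, $\langle v_\psi,v_{\psi'}\rangle$ is the fraction of $t\ne0$ with $\psi(t)=\psi'(t)$. It equals 1 if $\psi=\psi'$ and lies in $[0,\beta]$ otherwise.

There is one hidden neuron for each pair $(\gamma,\psi)$, so $s=q^{5d+1}$. Its score is
$$\langle\bar x_\gamma,v_\psi\rangle-\tfrac12\bar x_0\quad\text{(two-step net)},\qquad \langle\bar x_\gamma,v_\psi\rangle-\tfrac12\quad\text{(three-step net)}.$$
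Thus $\tau=0$ in the two-step net. At the word of $f$, the score is $1/2$ if $\psi=f\circ\gamma$ and negative otherwise. Hence $h(c)$ agrees with the certificate values of $c$.

Let $x$ be near the word of $f$. Let $e(u)$ be the fraction of wrong neurons among the $qR$ symbol neurons at $u$. Write $\bar e$ for the average of $e(u)$ over all $u$, and $e(\gamma)$ for the average of $e(\gamma(t))$ over $t\ne0$. In the two-step net, let $e_0$ be the number of wrong pilot neurons divided by $S$. In the three-step net, let $e_0=0$. In both nets the score equals $\langle\bar x_\gamma,v_\psi\rangle-\frac12+2e_0$, and
$$\bar e+e_0\le\tfrac14-\epsilon.\tag{4.2}$$
Call $\gamma$ *good* if $e(\gamma)\le\bar e+\epsilon/2$, and *bad* otherwise.

LEMMA 4.1. *Let $x$ be near the word of $f$.*

*(i) For every $u$, at most a fraction $\epsilon^2/4$ of the curves with $\gamma(0)=u$ are bad.*

*(ii) On a good curve, $f\circ\gamma$ has a positive score and every other $\psi$ has a negative score.*

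*(iii) On any curve, at most $1/(3\epsilon^2)$ polynomials have a non-negative score.*

*Proof.* (i) Fix $u_0=u$ and choose $u_1,u_2$ uniformly. The points $\gamma(t)$, $t\ne0$, are then uniform and pairwise independent. So $e(\gamma)$ has mean $\bar e$ and variance at most $1/(4(q-1))$. By Chebyshev's inequality and (4.1), $\gamma$ is bad with probability at most $1/((q-1)\epsilon^2)\le\epsilon^2/4$.

(ii) The mean absolute difference between $\bar x_\gamma$ and $v_{f\circ\gamma}$ is $2e(\gamma)\le2\bar e+\epsilon$. By (4.2), the score of $f\circ\gamma$ is at least $\frac12-2\bar e-\epsilon\ge\epsilon$. Any other score is at most
$$\beta+2\bar e+\epsilon-\tfrac12+2e_0\le\beta-\epsilon<0 .$$

(iii) A non-negative score implies $\langle\bar x_\gamma,v_\psi\rangle\ge\frac12-2e_0\ge2\epsilon$. Suppose this holds for $J\geq1$ polynomials. Since $\langle\bar x_\gamma,\bar x_\gamma\rangle\le1$, the Cauchy–Schwarz inequality, applied to the sum of their vectors, gives $2\epsilon J\le\sqrt{J+\beta J^2}$. Hence $J\le1/(4\epsilon^2-\beta)\le1/(3\epsilon^2)$. (This is the usual proof of the Johnson bound.) ∎

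**4.3 The second layer** Let $h$ be a reading of $x$. The *vote* for the value $a\in\mathbb F$ at the point $u$ is
$$V(u,a)=q^{-2d}\sum_{\gamma:\,\gamma(0)=u}\ \sum_{\psi:\,\psi(0)=a}\frac{1+h_{\gamma,\psi}}2 ,$$
which is affine in $h$. For fixed $u$, this is an average over curves of vectors indexed by $a$. By Lemma 4.1, a good curve contributes the indicator vector of $f(u)$. A bad curve contributes a non-negative vector whose entries sum to at most $1/(3\epsilon^2)$. Writing $[\,\cdot\,]$ for an indicator, we obtain, for *every* $u$,
$$\sum_a\big|V(u,a)-[f(u)=a]\big|\le\frac{\epsilon^2}4\Big(\frac1{3\epsilon^2}+1\Big)<\frac14 .\tag{4.3}$$

Let the pilot entry of $G_1$ be 1, and let its $(u,\lambda)$ entry be $\sum_a\chi(\lambda a)V(u,a)$. By (4.3), the latter is within $1/4$ of $\chi(\lambda f(u))$. Let the $(\gamma,\psi)$ entry of both $G_1$ and $G_2$ be
$$\frac1{q-1}\sum_{t\ne0}V(\gamma(t),\psi(t))-\frac12 .$$
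By (4.3), this exceeds $1/4$ if $\psi=f\circ\gamma$ and is less than $\beta-1/4<0$ otherwise. So the hidden values are recovered even on bad curves, and (D) holds.

**4.4 The test** Write $b_{\gamma,\psi}=(\xi_{\gamma,\psi}+\xi_0)/2$. Let $U$ be the solution space of the homogeneous equations
$$\sum_\psi b_{\gamma,\psi}=\xi_0,\qquad \xi_{\gamma(t),\lambda}=\sum_\psi\chi(\lambda\psi(t))\,b_{\gamma,\psi},$$
taken over all curves $\gamma$ and all $t,\lambda\in\mathbb F$. Every word lies in $U$.

LEMMA 4.2. *If $\xi\in U$ is bipolar and $y(\xi)$ is near the word $c$ of $f$, then $\xi=c$. Hence (T) holds with $P$ the identity.*

*Proof.* Suppose first that $\xi_0=1$. Then each $b_{\gamma,\psi}$ is 0 or 1, and the first equation selects one polynomial $\psi_\gamma$ for each curve. By the second equation there is a function $g:\mathbb F^d\to\mathbb F$ such that $\xi_{u,\lambda}=\chi(\lambda g(u))$ and $g\circ\gamma=\psi_\gamma$ for all $\gamma$.

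If $\xi_0=-1$, the same argument applied to $-\xi$ gives $\xi_{u,\lambda}=-\chi(\lambda g(u))$. Then $\xi$ and $c$ differ in at least half of the symbol cells. This is impossible, since $k<S/2$.

So $\xi_0=1$, and at $x=y(\xi)$ each $\psi_\gamma$ has score $1/2$. By Lemma 4.1(ii), $\psi_\gamma=f\circ\gamma$ on good curves. By Lemma 4.1(i), every point is $\gamma(0)$ for some good curve, so $g=f$. It follows that $\psi_\gamma=f\circ\gamma$ on all curves, and $\xi=c$. ∎

**4.5 The parameters** Given $n$, put $d=\lfloor\log n/(6\log\log n)\rfloor$, and let $q$ be the power of 2 in $[\log n,2\log n)$. Then (4.1) holds for large $n$, and $s=n^{5/6+o(1)}$.

The two-step net has $3S/2+3s$ neurons and the three-step net has $S+2+3s$. Take the largest even $R$ for which the count is at most $n$, and pad. This gives $S=(2/3-o(1))n$ and $S=(1-o(1))n$ respectively. For large $n$ the radii are at least $(1/6-2\epsilon)n$ and $(1/4-2\epsilon)n$.

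Since $d<q$, distinct polynomials give distinct words. Hence, for large $n$,
$$\log|\mathcal C|\ge\binom{2d}d\ge\frac{4^d}{2d+1}\ge n^{1/(4\log\log n)} .$$
As $\epsilon$ was arbitrarily small, Lemma 3.1 yields our main result.

THEOREM 4.1. *For fixed $0<\epsilon<1/6$ and all sufficiently large $n$, with weights and thresholds unrestricted,*
$$p_2\big(n,(\tfrac16-\epsilon)n\big)\ge2^{\,n^{1/(4\log\log n)}}\quad\text{and}\quad p_3\big(n,(\tfrac14-\epsilon)n\big)\ge2^{\,n^{1/(4\log\log n)}} .$$

Notes:

(i) By Lemma 2.1, every net has direct radius $o(n)$ about some pattern of such a set. So the optimum of the loading problem of [2] can fall short of the optimal two-step radius by an unbounded factor.

(ii) No number of steps improves the constant $1/4$. Patterns of radius $(1/4+\epsilon)n$ have disjoint balls, so for large $n$ their pairwise inner products are at most $-3\epsilon n$. Expanding $\|\sum_i y^i\|^2\ge0$ then gives Plotkin's bound of $1+1/(3\epsilon)$ on their number.

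## 5 A slightly smaller radius holds many more patterns.

The first layer in Section 4 lists all polynomials on a curve, which forces the degree to be small. If we give up a polylogarithmic factor in the radius, most lines are almost free of errors and one parity check per line is enough. We use the classical majority-logic decodable codes of affine geometry; see [7] for a modern treatment.

Let $\mathbb F$ again have $q$ elements, with $q$ a power of 2, and let $m\ge2$. Let $\mathcal A$ be the set of functions $a:\mathbb F^m\to\{0,1\}$ such that $\sum_{t\in\mathbb F}a(u+tv)$ is even for all $u,v\in\mathbb F^m$.

LEMMA 5.1. $\log|\mathcal A|\ge(q/m)^m$.

*Proof.* We have $\sum_{t\in\mathbb F}t^i=0$ for $0\le i\le q-2$. Hence the trace $\mathrm{Tr}(f)$ to $\mathbb F_2$ lies in $\mathcal A$ for every polynomial $f$ of total degree at most $q-2$. There are $q^D$ such polynomials, where $D=\binom{m+q-2}m\ge(q/m)^m$. Each is determined by the $\log q$ functions $\mathrm{Tr}(\lambda f)$, with $\lambda$ running through a basis of $\mathbb F$ over $\mathbb F_2$. So $|\mathcal A|^{\log q}\ge q^D$. ∎

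LEMMA 5.2. *Let $R$ be even, $S=Rq^m$ and $s=q^{2m}(q-1)$. There is a net on $2S+3s$ neurons with $|\mathcal A|$ fixed points of two-step radius at least $k=S/(8q^2)$.*

*Proof.* Use a pilot cell $0$ of size $S$, a symbol cell of size $R$ for each $u\in\mathbb F^m$, and a certificate cell of size 2 for each triple $(u,v,j)$ with $1\le j\le q-1$. Define the linear forms
$$b_i(\xi)=\frac{\xi_i+\xi_0}2,\qquad\sigma_{u,v}(\xi)=\sum_{t\ne0}b_{u+tv}(\xi).$$
The word $c$ of $a\in\mathcal A$ is given by $c_0=1$, $b_u(c)=a(u)$ and $b_{u,v,j}(c)=[\sigma_{u,v}(c)\ge j]$.

There is one hidden neuron for each $(u,v,j)$. Its score is $\sigma_{u,v}(\bar x)-(j-\frac12)\bar x_0$, so $\tau=0$. At a word, every score has magnitude at least $1/2$, and $h(c)$ agrees with the certificate values.

*The decoder.* Let $x$ be near $c$. Let $e(u)$ and $e_0$ be the fractions of wrong neurons in cell $u$ and in the pilot. Both $e_0$ and the average of $e(u)$ are at most $1/(8q^2)$. Call $(u,v)$ *good* if $\sum_{t\ne0}e(u+tv)\le1/4$. For fixed $u$ and uniform $v$ this sum has mean at most $1/(8q)$. So $(u,v)$ is good for all but a fraction $1/(2q)$ of the $v$.

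For a good pair, each score differs from its value at $c$ by at most $1/4+3qe_0<1/2$. Any reading $h$ of $x$ therefore agrees with $h(c)$ on good pairs.

For every pair, the scores decrease strictly in $j$, because $\bar x_0>0$. Hence $h_{u,v,j}$ is non-increasing in $j$, and
$$\pi_{u,v}=\sum_{j=1}^{q-1}(-1)^{j-1}\frac{1+h_{u,v,j}}2$$
is 0 or 1. For a good pair, $\pi_{u,v}$ is the parity of $\sigma_{u,v}(c)$, which is $a(u)$. So the average $V(u)$ of $\pi_{u,v}$ over $v$ satisfies $|V(u)-a(u)|\le1/(2q)$.

Let the pilot entry of $G_1$ be 1 and its $u$ entry be $V(u)-\frac12$. Let the $(u,v,j)$ entry of both $G_1$ and $G_2$ be $\sum_{t\ne0}V(u+tv)-(j-\frac12)$. This differs from the score at $c$ by at most $(q-1)/(2q)<1/2$. So (D) holds.

*The test.* Let $U$ be the solution space of the equations
$$b_u+\sigma_{u,v}=2\sum_{j\text{ odd}}b_{u,v,j}\qquad(u,v\in\mathbb F^m).$$
At a word, both sides equal $2\lceil\sigma_{u,v}/2\rceil$.

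Let $\xi\in U$ be bipolar, with $y(\xi)$ near $c$. Then $\xi_0=1$, since $k<S$, and so $b_u(\xi)+\sigma_{u,v}(\xi)$ is always even. For each $u$ choose $v$ with $(u,v)$ good. Every $e(u+tv)$ is 0 or 1, so all of them vanish for $t\ne0$. Parity now forces $b_u(\xi)=a(u)$.

Thus $\xi$ agrees with $c$ on the pilot and symbol cells. Let $P$ copy these coordinates, and let its $(u,v,j)$ row be the corresponding row of $A$. Then (T) holds, and Lemma 3.1 completes the proof. ∎

THEOREM 5.1. *For fixed $0<\epsilon<1/2$ and all sufficiently large $n$, with weights and thresholds unrestricted,*
$$p_2\Big(n,\frac n{128(\log n)^{2/\epsilon}}\Big)\ge2^{\,n^{1/2-\epsilon}} .$$

*Proof.* Let $q$ be the power of 2 in $[(\log n)^{1/\epsilon},2(\log n)^{1/\epsilon})$, and let $m$ be the largest integer with $q^{2m+1}\le n/12$. Then $3s\le n/4$, $q^m=n^{1/2-o(1)}$ and $2\le m\le\log n\le q^\epsilon$. Choose an even $R$ with $n/4\le S\le3n/8$, apply Lemma 5.2, and pad. The radius is at least $n/(32q^2)$. By Lemma 5.1, $\log|\mathcal A|\ge q^{(1-\epsilon)m}\ge n^{1/2-\epsilon}$. ∎

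By Lemma 2.1, the optimal direct radius for these patterns is at most $n^{3/4+\epsilon}$ for large $n$. For $\epsilon<1/4$ this is polynomially smaller than their two-step radius.

## 6 Symmetric nets.

The term $K^2(\ell\cdot x)z$ in (3.1) is far from symmetric. We now impose the restrictions considered in [2], namely symmetry and a non-negative diagonal. Exact erasure is replaced by partial erasure: a wrong hidden state silences so many visible neurons that a global inhibition is released.

Let $H$ be a Hadamard matrix of order $m\ge8$. There is a hidden neuron for each row $\nu$. There are $2m$ visible neurons $v=(j,\sigma)$, where $1\le j\le m$ and $\sigma=\pm1$. The *partner* of $v$ is $v^*=(j,-\sigma)$.

We describe a state by the sets $X$ and $T$ of visible and hidden neurons that have value $+1$. The $m$ patterns are $(C_\mu,\{\mu\})$, where $C_\mu=\{(j,H_{\mu j}):1\le j\le m\}$.

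Put $w(v,\nu)=4$ if $v\in C_\nu$, and $w(v,\nu)=-80$ otherwise. Each neuron takes the sign of its potential, where
$$
\begin{aligned}
\phi(v)&=\sum_{\nu\in T}w(v,\nu)-4[v^*\in X]+8\Big(1-\frac{|X\setminus\{v\}|}m\Big)-2,\\
\phi(\nu)&=\sum_{v\in X}w(v,\nu)+38m\,[\nu\in T]-3m .
\end{aligned}
$$
In 0/1 variables these weights are symmetric, with a non-negative diagonal. Passing to bipolar variables halves the weights and shifts the thresholds. After scaling, the weights are integers of size $O(m^2)$.

Call a set $X$ *safe for $\mu$* if either

(a) $X\subset C_\mu$, or

(b) $|X|\le0.51m$ and $|X\setminus C_\mu|\le0.41m$.

LEMMA 6.1. *Let $X$ differ from $C_\mu$ in at most $m/100$ neurons, and let $T$ be arbitrary. Then the next state is $(X',\{\mu\})$ with $X'$ safe for $\mu$.*

*Proof.* At $X=C_\mu$, the sum in $\phi(\nu)$ is $4m$ for $\nu=\mu$ and $-38m$ for $\nu\ne\mu$. The errors change it by at most $0.8m$. So $\phi(\mu)>0$ and all other hidden potentials are negative, whatever $T$ is.

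The third term of $\phi(v)$ is at most $0.08+8/m<2$. Hence every $v\in X'$ satisfies
$$\sum_{\nu\in T}w(v,\nu)>4[v^*\in X].\tag{6.1}$$
We distinguish cases according to $r=|T|$.

If $r=0$, then $X'$ is empty. If $r$ is 1 or 2, then (6.1) gives $X'\subset\bigcap_{\nu\in T}C_\nu$. In particular, (a) holds in these cases when $\mu\in T$.

Suppose $T=\{\nu\}$ with $\nu\neq\mu$. By (6.1), the partner of each $v\in X'\setminus C_\mu$ lies in $C_\mu\setminus X$. So $|X'\setminus C_\mu|\le m/100$. Since $|C_\nu\cap C_\mu|=m/2$, (b) holds.

Suppose $r=2$ and $\mu\notin T$. By orthogonality, $\bigcap_{\nu\in T}C_\nu$ has $m/2$ elements, of which $m/4$ lie outside $C_\mu$. So (b) holds.

Finally, let $r\ge3$. We have $w((j,\sigma),\nu)=42\sigma H_{\nu j}-38$, so (6.1) requires $\sigma\sum_{\nu\in T}H_{\nu j}>19r/21$. By orthogonality, $\sum_j(\sum_{\nu\in T}H_{\nu j})^2=rm$. Therefore $|X'|\le(21/19)^2m/r<0.41m$, and (b) holds. ∎

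LEMMA 6.2. *If $X$ is safe for $\mu$, then the state following $(X,\{\mu\})$ is $(C_\mu,\{\mu\})$.*

*Proof.* We have $\phi(\mu)\ge-80(0.41m)+35m>0$. For $\nu\ne\mu$, both (a) and (b) give $|X\cap C_\nu|\le0.51m$, so $\phi(\nu)\le2.04m-3m<0$.

If $v\notin C_\mu$, then $\phi(v)\le-80+8-2<0$. Now let $v\in C_\mu$. In case (a), $v^*\notin X$ and $|X|\le m$, so $\phi(v)\ge2$. In case (b), $\phi(v)\ge4-4+8(0.49)-2>0$. ∎

THEOREM 6.1. *Let $b\ge1$ and $n\ge24b$ be integers. There is a net on $n$ neurons with at least $(n/(6b))^b$ fixed points of two-step radius at least $\lfloor n/(600b)\rfloor$. Its weight matrix is symmetric, has a non-negative diagonal, and has integer entries of size $O(n^2)$.*

*Proof.* Let $m$ be the largest power of 2 not exceeding $n/(3b)$. Then $m\ge8$ and $m>n/(6b)$. By Lemma 6.2, the $m$ patterns of the net above are fixed points. By the two lemmas together, their two-step radius is at least $m/100$. Take $b$ disjoint copies of this net, with all $m^b$ combinations of patterns, and pad to $n$ neurons. ∎

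## 7 Open problems.

We have proved no upper bound on $p_2(n,\delta n)$ beyond those that hold for all codes. In particular, we do not know whether it reaches $2^{n^c}$ for some fixed $c,\delta>0$.

Our two-step net reaches the fraction $1/6$ rather than $1/4$ because the pilot occupies a third of the neurons. We do not know whether this loss is necessary.

Finally, the superpolynomial constructions rely on an exact linear test with large, asymmetric weights. It remains open whether a symmetric net, or a net with polynomially bounded integer weights, can hold superpolynomially many patterns with a linear two-step radius.

## References

[1] E. B. Baum, J. Moody and F. Wilczek, *"Internal representations for associative memory"*, Biological Cybernetics 59, 217–228, 1988.

[2] V. Chandru, A. Dattasharma, S. S. Keerthi, N. K. Sancheti and V. Vinay, *"Algorithms for the optimal loading of recursive neural nets"*, Proc. 6th ACM-SIAM Symposium on Discrete Algorithms, 1995.

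[3] R. Chaudhuri and I. Fiete, *"Associative content-addressable networks with exponentially many robust stable states"*, arXiv:1704.02019, 2017.

[4] P. Floréen and P. Orponen, *"Attraction radii in binary Hopfield nets are hard to compute"*, Neural Computation 5, 812–821, 1993.

[5] P. Gemmell and M. Sudan, *"Highly resilient correctors for polynomials"*, Information Processing Letters 43, 169–174, 1992.

[6] S. Goldwasser, D. Gutfreund, A. Healy, T. Kaufman and G. N. Rothblum, *"Verifying and decoding in constant depth"*, Proc. 39th ACM Symposium on Theory of Computing, 2007.

[7] A. Guo, S. Kopparty and M. Sudan, *"New affine-invariant codes from lifting"*, Proc. 4th Innovations in Theoretical Computer Science, 2013.

[8] K. A. Hansen and V. V. Podolskii, *"Exact threshold circuits"*, Proc. 25th IEEE Conference on Computational Complexity, 2010.

[9] C. Hillar and N. M. Tran, *"Robust exponential memory in Hopfield networks"*, arXiv:1411.4625, 2014.

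[10] J. Katz and L. Trevisan, *"On the efficiency of local decoding procedures for error-correcting codes"*, Proc. 32nd ACM Symposium on Theory of Computing, 2000.

[11] J. Komlós and R. Paturi, *"Convergence results in an associative memory model"*, Neural Networks 1, 239–250, 1988.

[12] R. J. McEliece, E. C. Posner, E. R. Rodemich and S. S. Venkatesh, *"The capacity of the Hopfield associative memory"*, IEEE Transactions on Information Theory 33, 461–482, 1987.

[13] R. E. Schapire, Y. Freund, P. Bartlett and W. S. Lee, *"Boosting the margin: a new explanation for the effectiveness of voting methods"*, Annals of Statistics 26, 1651–1686, 1998.

[14] M. Sudan, L. Trevisan and S. Vadhan, *"Pseudorandom generators without the XOR lemma"*, Journal of Computer and System Sciences 62, 236–266, 2001.
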